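# Exact Facet Conditions and Cycle Lifting for Partition Inequalities in Directed Cycle-Based Survivable Network Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the survivable network design model of Rajan and Atamtürk, flow is protected by slack reserved on directed cycles. We study the partition inequalities of this model when every part induces a 2-edge-connected subgraph. We give necessary and sufficient conditions for the 2-partition inequality to define a facet. They show that the published sufficient conditions are incorrect, and that recognizing these facets is coNP-complete. We then lift the inequality in closed form and determine exactly when the result is a facet. It is one whenever the cut has at least four edges and twice the larger demand across it is not an integer. We also characterize the facet-defining integer 3-partition inequalities when any two parts are joined by at least three edges. For any number of parts, we reduce the facet question to a shrunk model, assuming that adjacent parts are joined by at least four edges and that a nondegeneracy condition holds.

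**Keywords:** survivable network design; directed cycles; partition inequalities; facets; lifting

## 1. INTRODUCTION

In capacitated survivable network design, one buys integer amounts of edge capacity so that given demands can be routed, and can be restored after any single edge fails. Rajan and Atamtürk [11] proposed a model in which restoration uses slack reserved in advance on directed cycles. Their basic cutting plane belongs to a partition $(A,B)$ of the nodes. Let $[AB]$ be the set of edges in the cut, and let $d_A\ge d_B$ be the total demands from $A$ to $B$ and from $B$ to $A$. The *2-partition inequality* requires a capacity of at least $\lceil 2d_A\rceil$ on $[AB]$.

Theorem 3.1 of [11] states that this inequality defines a facet if $|[AB]|\ge3$, both sides of the cut are 2-connected, and either $2d_A-\lfloor 2d_A\rfloor>1/2$ or $d_A>\max\{d_B,2\}$. These conditions are not necessary, and they are not sufficient either. The main obstruction is a cycle that crosses the cut more than $\lceil 2d_A\rceil$ times, since no solution on the face can use it. The proof in [11] adds slack to an arbitrary crossing cycle at a point where only two or three edges of the cut have capacity. Example 1 below is a counterexample on six nodes.

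In this article, we assume only that each part is 2-edge-connected or a single node. We show that the 2-partition inequality defines a facet exactly when $2d_A$ is not an integer, no cycle crosses the cut more than $\lceil 2d_A\rceil$ times, and the cut has at least three edges (four if $\lceil 2d_A\rceil=3$). We remove the condition on cycles by giving each cycle that crosses too often an explicit coefficient. We then obtain exact conditions for the integer 3-partition inequality of [11], for which no facet result is given there, when any two parts are joined by at least three edges. Finally, under a nondegeneracy condition and with at least four edges between adjacent parts, we treat partitions of any size.

Shrinking the parts of a partition is a standard source of facets in network design; see the survey [3]. Agarwal [1] and Hamid and Agarwal [6] prove that facets of a shrunk problem carry over to the original one. Raack et al. [10] do so for cut-set polyhedra, and Agarwal [2] does so for a survivable model with rerouting of all traffic. Our shrinking arguments follow this line of work. Those models have no cycle variables, so the obstruction above does not arise in them.

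Another related work is [4], where Atamtürk and Rajan give facet conditions for partition inequalities based on directed p-cycles. A p-cycle also protects its chords, which leads to a different polyhedron. Bienstock and Muratore [5] study the capacities on a cut under failures, and Magnanti et al. [8] study the three-node problem without survivability. We use an elementary argument of each of these two kinds. To our knowledge, the lifted inequality and the exact conditions given here are new.

Section 2 presents the model, its shrunk version, and two lemmas on faces. Section 3 contains the facet results. Section 4 concludes with open questions.

## 2. MODELS

### 2.1. The Integrated Model

Let $G=(N,E)$ be a simple 2-edge-connected graph. Each edge $[ij]$ gives two arcs, $(ij)$ and $(ji)$. Let $\mathscr C$ be the set of simple directed cycles, which have at least three arcs as in [11], and let $\bar C$ be the reverse of $C$. There is a nonempty set $K$ of commodities, each with a source, a sink, and a positive rational demand. Let $b_i^k$ be the net supply of commodity $k$ at node $i$.

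The variables are flows $x_{ij}^k\ge0$, cycle weights $z_C\ge0$, and capacities $y_{[ij]}\in\mathbb Z_+$. Write $x_{ij}=\sum_k x^k_{ij}$ for the total flow and $z_{ij}=\sum_{C\ni(ij)}z_C$ for the *slack* on an arc. The model RFC of [11] has the constraints

$$\sum_j x_{ij}^k-\sum_j x_{ji}^k=b_i^k\qquad\text{for all } i\in N,\ k\in K,\tag{1}$$

$$x_{ij}\le z_{ji}\qquad\text{for all arcs }(ij),\tag{2}$$

$$x_{ij}+z_{ij}\le y_{[ij]}\qquad\text{for all arcs }(ij).\tag{3}$$

The convex hull $P$ of the feasible points is a polyhedron, because the data are rational [9]. If $z_C>0$ at a feasible point, then (3) and integrality give every edge of $C$ a capacity of at least one.

The affine hull of $P$ is defined by (1). To see this, route all demands and add one unit of each commodity on every arc. Then give all cycles large weights and all edges still larger capacities. Every inequality is strict at this point, and each capacity can be raised separately.

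Consider a valid inequality that involves a capacity variable. It defines a facet if and only if its face is nonempty and every equation

$$\alpha x+\beta y+\gamma z=\delta\tag{4}$$

that holds on the face is a linear combination of (1) and the inequality taken as an equation. We call any other equation on the face *extra*. In particular, $z_C=0$ is extra if it holds on the face. So is an equation that fixes a flow variable, or the total flow across a cut in one direction.

### 2.2. The Shrunk Model

A partition $(N_1,\dots,N_q)$ of $N$, with $q\ge2$, is *admissible* if each part is a single node or induces a 2-edge-connected subgraph. An edge, arc, or cycle is *inner* if it lies within one part, and *crossing* otherwise.

**Lemma 2.1.** *Let the partition be admissible. Suppose we are given nonnegative flows on the crossing arcs, weights on the crossing cycles, and integer capacities on the crossing edges. Suppose they satisfy (1) summed over each part, and (2) and (3) on the crossing arcs. Then they can be completed to a feasible point with positive capacity on every inner edge.*

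**Proof.** The remaining supplies of each commodity sum to zero in each part. The part is connected, so they can be routed inside it. Every inner arc lies on an inner cycle, so large weights on the inner cycles give (2). Large inner capacities then give (3). ■

A *bundle* is the set of all edges between two adjacent parts. Let $H$ be the graph with one node for each part and one edge $h$ for each bundle $E_h$. Put $m_h=|E_h|$ and $Y_h=y(E_h)$. For the rest of Section 2, the partition is admissible and every $m_h\ge3$.

The *shrunk model* is RFC on $H$, with capacities $Y$ and the commodities whose ends lie in different parts, and with one addition. The *digon* formed by the two arcs of $h$ may be used as a cycle when $Y_h\ge2$. Let $\mathcal Y$ be the set of feasible integer capacity vectors of this model. A vector $Y\in\mathcal Y$ is *loose* if it stays feasible when all demands are multiplied by some factor greater than one.

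Contract each part to a node, keeping parallel edges. We call a directed cycle of the resulting multigraph a *piece*. A piece either projects to a cycle of $H$ or consists of two distinct edges of one bundle. For each piece $D$, fix a cycle $\hat D\in\mathscr C$ whose crossing arcs are exactly those of $D$. Such a cycle exists because the parts are connected and $D$ visits each at most once. The crossing arcs of any $C\in\mathscr C$ form a closed trail in the multigraph. We fix a splitting of this trail into edge-disjoint pieces, the *pieces of $C$*.

A *word* of length $L$ for bundle $h$ is a cyclic sequence $(e_1,\dots,e_L)$ of edges of $E_h$ in which neighboring entries differ if $L\ge2$. Any list of at most $L$ distinct edges extends to a word of length $L$. Indeed, each further entry has to avoid at most two edges, and $m_h\ge3$.

**Lemma 2.2.** *Every feasible point of RFC has $Y\in\mathcal Y$. Conversely, let $Y\in\mathcal Y$ and choose a word of length $Y_h$ for each bundle. Then there is a feasible point in which the capacity of each crossing edge is its number of occurrences in the word, and all inner capacities are positive.*

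**Proof.** Given a feasible point, sum the flows over each bundle. For each $C$, pass the weight $z_C$ to the cycles and digons of $H$ onto which its pieces project. A digon receives weight only if two edges of its bundle have positive capacity. Hence we obtain a solution of the shrunk model.

Conversely, take a solution of the shrunk model with capacities $Y$. Let $y_e$ be the number of occurrences of $e\in E_h$ in its word. Put $\omega_e=y_e/Y_h$, or $\omega_e=0$ if $Y_h=0$. Give edge $e$ the fraction $\omega_e$ of each flow on $h$, and assign cycle weights as follows.

- For a cycle of $H$ with weight $\zeta$, give weight $\zeta\prod_{e\in D}\omega_e$ to $\hat D$ for every piece $D$ that projects to it.
- For a digon on $h$ with weight $\zeta>0$, fix a direction of $h$. For $s=1,\dots,Y_h$, add weight $\zeta/Y_h$ to $\hat D$, where $D$ crosses on $e_s$ in that direction and returns on $e_{s+1}$. Indices are taken cyclically.

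The flows, slacks, and capacity on $e$ are now $\omega_e$ times those on $h$. Lemma 2.1 completes the point. ■

We call the point constructed in this proof a *realization* of the shrunk solution.

### 2.3. Equations on a Face

Consider a valid inequality

$$\sum_h\pi_hY_h\ge\pi_0,\qquad \pi\ne0.\tag{5}$$

Let $F$ be its face in $P$, and let $\mathcal T$ be the set of vectors of $\mathcal Y$ at which it is tight. A cycle $C$ *fits* $Y$ if it has at most $Y_h$ edges in $E_h$ for every $h$. If $C$ fits no vector of $\mathcal T$, then $z_C=0$ on $F$. We call $C$ *free* if it fits a loose vector of $\mathcal T$.

**Lemma 2.3.** *Suppose the fundamental cycles of some spanning tree of $G$ are free, and let (4) hold on $F$. After subtracting a combination of the equations (1), we have $\alpha=0$, $\beta_e=0$ for every inner edge $e$, and $\gamma_C=0$ for every free cycle $C$.*

**Proof.** The face is nonempty, and raising an inner capacity keeps a point in $F$. Hence $\beta$ vanishes on inner edges.

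Let $C$ fit a loose $Y\in\mathcal T$, and choose words that contain the crossing edges of $C$. Realize $Y$ for the demands multiplied by some factor greater than one, and divide all flows and weights by that factor. This gives a point of $F$ at which (3) is strict on both arcs of every edge of $C$. We may add a small $\epsilon>0$ to $z_C$, so $\gamma_C=0$.

After adding $\epsilon$ to both $z_C$ and $z_{\bar C}$, we may also send $\epsilon$ units of any commodity $k$ around $C$, or along both arcs of one edge of $C$. Therefore $\alpha^k$ sums to zero along $C$, and $\alpha^k_{ij}=-\alpha^k_{ji}$ on the edges of $C$.

Since $G$ has no bridge, every edge lies on a fundamental cycle. Choose node potentials with $\alpha_{ij}^k=\sigma_i^k-\sigma_j^k$ on the arcs of the tree. The fundamental cycles extend this identity to all arcs. Subtracting the equations (1) with multipliers $\sigma_i^k$ gives $\alpha=0$. ■

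**Lemma 2.4.** *Let $\beta y=\delta$ hold on $F$, with $\beta$ zero on the inner edges. If some $Y\in\mathcal T$ has $Y_h>0$ and $(m_h,Y_h)\neq(3,3)$, then $\beta$ is constant on $E_h$.*

**Proof.** Take distinct edges $e,f,g\in E_h$. Use the word $(e,f,\dots,e,f)$ if $Y_h$ is even, and $(e,f,\dots,e,f,g)$ if $Y_h$ is odd. Since $(m_h,Y_h)\ne(3,3)$, some two edges of $E_h$ occur a different number of times. By renaming, these can be any two given edges of $E_h$. Exchanging them gives another word. Comparing the two realizations shows that their coefficients are equal. ■

## 3. STRONG VALID INEQUALITIES

### 3.1. Two-Partition Inequalities

Let $(A,B)$ be a partition of $N$, and let $AB$ and $BA$ be the sets of arcs crossing it in each direction. Put $m=|[AB]|$ and $Y=y([AB])$. Let $n_C$ be the number of edges of $C$ in $[AB]$, which is even. The total slack is the same in both directions, namely $Z=\sum_C (n_C/2)z_C$. As observed in [11], constraints (1)–(3) give

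$$d_A\le x(AB)\le Z\le Y-x(AB)\le Y-d_A.\tag{6}$$

Rounding gives the 2-partition inequality

$$Y\ge\lceil 2d_A\rceil.\tag{7}$$

For the rest of this subsection, assume $d_A\ge d_B$ and $d_A>0$, and put $\eta=\max\{2,\lceil2d_A\rceil\}$. Call $C$ *long* if $n_C>\eta$, and *short* otherwise. A long cycle can be used only if $Y$ exceeds $\eta$. The following *lifted 2-partition inequality* charges for this excess.

**Theorem 3.1.** *For every 2-partition with $d_A>0$, the inequality*

$$Y\ \ge\ \eta+\sum_{C\ \mathrm{long}}\lambda_Cz_C,\qquad\text{where}\quad \lambda_C=\frac{n_C\,(n_C-\eta)}{2\,(n_C-d_A)},\tag{8}$$

*is valid for $P$.*

**Proof.** Consider a feasible point. If $z_C>0$, then $Y\ge n_C$. By (6), some crossing cycle has positive weight, so $Y\ge2$. Together with (7), this gives $Y\ge\eta$.

Since $\eta>d_A$, the function $g(t)=(t-\eta)/(t-d_A)$ is nonnegative and strictly increasing for $t\ge\eta$. Also $\lambda_C=g(n_C)\,n_C/2$. Hence (6) gives

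$$\sum_{C\ \mathrm{long}}\lambda_Cz_C\ \le\ g(Y)\,Z\ \le\ g(Y)(Y-d_A)\ =\ Y-\eta.\qquad ■\tag{9}$$

The next theorem is our main result.

**Theorem 3.2.** *Let $(A,B)$ be admissible, with $d_A\ge d_B$ and $d_A>0$. Inequality (8) defines a facet of $P$ if and only if $\eta>2d_A$, $m\ge3$, and $(m,\eta)\ne(3,3)$.*

**Proof.** Let $F^*$ be the face of (8). First we prove necessity.

*Case 1: $\eta=2d_A$.* Take a feasible point of $F^*$. If $Y=\eta$, then (6) gives $x(AB)=d_A$. If $Y>\eta$, then $g(Y)>0$, so equality in (9) gives $Z=Y-d_A$. Again (6) gives $x(AB)=d_A$. This equation is extra.

*Case 2: $m=2$ or $m=\eta=3$.* No cycle is long, so $Y=\eta$ on $F^*$. Let $e\in[AB]$ have the arc $(ij)\in AB$, and put $R=AB\setminus\{(ij)\}$. Every cycle through $(ji)$ uses an arc of $R$, so $x_{ij}\le z_{ji}\le z(R)$. This gives the familiar failure inequality (compare [5])

$$d_A\le x(AB)\le x(R)+z(R)\le Y-y_e.$$

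At the feasible points of $F^*$ we therefore have $y_e\le\eta-\lceil d_A\rceil\le\eta/2$ for every $e\in[AB]$. This forces $y_e=\eta/2$ if $m=2$, and $y_e=1$ if $m=\eta=3$. Either equation is extra.

Next we prove sufficiency. Let $F$ be the face of $Y\ge\eta$. Long cycles have weight zero on $F$, so $F\subseteq F^*$. In the shrunk model, capacity $\eta$ and digon weight $\eta/2$ support a flow of $\eta/2>d_A$ in each direction. Thus $\eta$ is loose, and every short cycle is free. Take a spanning tree of $G$ with exactly one crossing edge. Its fundamental cycles have $n_C\le2$, so they are free.

Let (4) hold on $F^*$. By Lemma 2.3, we may assume that $\alpha=0$, that $\beta$ vanishes on inner edges, and that $\gamma_C=0$ for short cycles. On $F$ the equation then reads $\beta y=\delta$. By Lemma 2.4, $\beta y=\beta_0Y$ and $\delta=\beta_0\eta$ for some $\beta_0$. Subtracting $\beta_0$ times the equation of (8) leaves an equation

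$$\sum_{C\ \mathrm{long}}\gamma'_Cz_C=0$$

on $F^*$. It remains to show that $\gamma'=0$.

Fix a long cycle $C$. Put $n=n_C$ and $\xi=1-2d_A/n$, so that $0<\xi<1$. Install one unit on each crossing edge of $C$, and nothing on the other crossing edges. Set $z_C=1$ and $z_{\bar C}=\xi$, and give the other crossing cycles weight zero. The cycle $\bar C$ has $n/2$ arcs in each of $AB$ and $BA$. Spread each commodity that must cross the cut evenly over the $n/2$ arcs of $\bar C$ in its direction.

Each crossing arc of $\bar C$ now has flow at most $2d_A/n=1-\xi$ and slack $\xi$. Its reverse has flow zero and slack one. Thus (2) and (3) hold on the crossing arcs, and Lemma 2.1 completes the point. It lies on $F^*$, because

$$\eta+\lambda_C(1+\xi)=\eta+\frac{n(n-\eta)}{2(n-d_A)}\cdot\frac{2(n-d_A)}{n}=n=Y.$$

Hence $\gamma'_C+\xi\gamma'_{\bar C}=0$. Exchanging $C$ and $\bar C$ gives $\gamma'_{\bar C}+\xi\gamma'_C=0$. Since $\xi^2\neq1$, both coefficients vanish. ■

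Under the conditions of the theorem, (8) is the strongest lifting with nonnegative coefficients that treats both orientations of a cycle alike. Indeed, let $Y\ge\eta+\sum_C\mu_Cz_C$ be valid, with $\mu_C=\mu_{\bar C}\ge0$. Every short cycle has positive weight at some point with $Y=\eta$, so its coefficient is zero. For a long cycle, the point constructed above gives $\mu_C\le\lambda_C$.

We now obtain the exact form of Theorem 3.1 of [11].

**Theorem 3.3.** *Let $(A,B)$ be admissible, with $d_A\ge d_B$ and $d_A>0$. Inequality (7) defines a facet of $P$ if and only if*

1. *$2d_A$ is not an integer;*
2. *$m\ge3$, and $m\ge4$ if $\lceil2d_A\rceil=3$; and*
3. *no cycle of $G$ has more than $\lceil 2d_A\rceil$ edges in $[AB]$.*

**Proof.** If a cycle $C$ violates condition 3, then $z_C=0$ is an extra equation. Suppose condition 3 holds. Some cycle crosses the cut, so $\lceil2d_A\rceil\ge2$. Then $\eta=\lceil2d_A\rceil$ and no cycle is long. Thus (7) and (8) coincide, and Theorem 3.2 applies. ■

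**Example 1.** Let $G=K_6$ and $|A|=|B|=3$, with one commodity of size $2.4$ from $A$ to $B$. All hypotheses of Theorem 3.1 of [11] hold, including both of its alternative conditions on the demands. Inequality (7) is $Y\ge5$. Twelve directed cycles cross the cut six times, and each needs $Y\ge6$. All twelve have weight zero on the face, so (7) does not define a facet. By Theorem 3.2, the inequality

$$Y\ge5+\tfrac56\sum_{C:\,n_C=6}z_C$$

does.

Take one such cycle $C$ and set $z_C=z_{\bar C}=5/12$. Give each of its six edges capacity $5/6$ and a flow of $0.4$ from $A$ to $B$. Completed inside the parts, this is a point of the linear relaxation that violates (8). Its flows, slacks, and capacities on the cut are the averages of those of six feasible points. Each of these realizes $Y=5$, with digon weight $5/2$, on five of the six edges. Therefore (8) is not implied by the linear relaxation together with all valid inequalities in the flows, arc slacks, and capacities of this cut.

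Condition 3 of Theorem 3.3 is hard to test, whereas the conditions of Theorem 3.2 are immediate.

**Corollary 3.4.** *Deciding whether (7) defines a facet for an admissible 2-partition is coNP-complete, even with one commodity and two parts that induce complete graphs.*

**Proof.** Membership in coNP follows from Theorem 3.3. The Hamiltonian cycle problem is NP-complete for bipartite graphs [7]. We may assume that the two sides $A$ and $B$ have $n\ge3$ nodes each, and that all degrees are at least two. Add all edges inside $A$ and inside $B$, and one commodity of size $n-3/4$ from $A$ to $B$. Then $\lceil2d_A\rceil=2n-1$, and conditions 1 and 2 hold. Condition 3 fails exactly when the bipartite graph is Hamiltonian. ■

Admissibility cannot be weakened in a criterion that depends on the demands only through $d_A$ and $d_B$. Suppose $A$ does not induce a 2-edge-connected subgraph and is not a single node. Then some nonempty $S\subsetneq A$ is joined to $A\setminus S$ by at most one edge. Add a commodity of size $d>\max\{m,\eta\}$ from $S$ to $A\setminus S$, which changes neither $d_A$ nor $d_B$.

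Every cycle through the joining edge, if there is one, crosses the cut. That edge therefore carries at most $Z$ units out of $S$, while the arcs of $AB$ carry at most $Y-Z$. Hence $Y\ge d$. This makes (7) and the first inequality of (9) strict at every feasible point, so the faces of both (7) and (8) are empty.

### 3.2. Three-Partition Inequalities

Let $(N_1,N_2,N_3)$ be admissible, with at least three edges between any two parts. Let $E_i$ be the bundle that does not meet $N_i$. Let $\rho_i$ be twice the larger of the total demands leaving and entering $N_i$. By (6),

$$Y_j+Y_l\ge\rho_i\qquad\text{whenever }\{i,j,l\}=\{1,2,3\}.\tag{10}$$

Put

$$\eta_i=\lceil\rho_i\rceil,\qquad\theta=\eta_1+\eta_2+\eta_3,\qquad\tau=\lceil\theta/2\rceil,\qquad u_i=\tau-\eta_i.$$

The integer 3-partition inequality of [11] is

$$Y_1+Y_2+Y_3\ge\tau.\tag{11}$$

We first construct solutions of the shrunk model. Its cycles are two directed triangles and three digons.

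**Lemma 3.5.** *Let $Y$ be a vector of positive integers satisfying (10).*

*(a) $Y\in\mathcal Y$, and $Y$ is loose if all three inequalities (10) are strict.*

*(b) Suppose (10) is tight for $i=1$ and strict for $i=2,3$. Then the shrunk model has a solution with capacities $Y$ in which both triangles have positive weight, the digon of every bundle with $Y_h\ge2$ has positive weight, and (3) is strict on both arcs of bundle 1.*

**Proof.** Add artificial commodities from the parts that receive more than they send to the parts that send more than they receive. Choose them so that each $N_i$ sends and receives exactly $\rho_i/2$. Deleting their flows at the end preserves all the claims.

Let $w_i$ be the total demand between $N_j$ and $N_l$, counting both directions. Then $w_j+w_l=\rho_i$, so (10) reads $(Y_j-w_j)+(Y_l-w_l)\ge0$. At most one $i$ has $w_i>Y_i$, and in that case the other two bundles have room for the excess. As in the three-node problem without survivability [8], route this excess through $N_i$ and route everything else directly. This step does not use the integrality of $Y$.

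Let $X_h^+$ and $X_h^-$ be the total flows on $h$ in the two senses of rotation. The routing has $L_h:=X_h^++X_h^-\le Y_h$. The total flow is a circulation, so $c=X_h^--X_h^+$ does not depend on $h$, and $|c|\le\min_hY_h$.

Choose $\mu$ with $|c|\le\mu\le\min_hY_h$. Give the two triangles weights $(\mu\pm c)/2$, and give the digon on $h$ weight $(Y_h-\mu)/2$. The slacks on $h$ are $Z_h^\pm=(Y_h\pm c)/2$, and

$$Z_h^\mp-X_h^\pm\ =\ Y_h-X_h^\pm-Z_h^\pm\ =\ \frac{Y_h-L_h}{2}\ \ge\ 0.\tag{12}$$

Thus (2) and (3) hold. With $\mu=\min_hY_h$, no digon with $Y_h=1$ is used, so $Y\in\mathcal Y$. If (10) is strict, the same argument applies to slightly larger demands. This proves (a).

For (b), carry out the routing step with $Y_1$ slightly reduced, which gives $L_1<Y_1$. Consider also a second routing. It splits each commodity with an end in $N_1$ between bundles 2 and 3 in the ratio $Y_2:Y_3$, using bundle 1 where needed to reach the other end. It routes the remaining commodities directly. Since $\rho_1=Y_2+Y_3$, this routing has $X_h^\pm=Y_h/2$ for $h=2,3$.

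Take a convex combination of the two routings, with a small positive weight on the second. We still have $L_1<Y_1$ and $L_h\le Y_h$, and now $X_h^\pm>0$ for $h=2,3$. Consequently $|c|<\min_hY_h$. Choose $\mu=1$ if $\min_hY_h=1$, and $|c|<\mu<\min_hY_h$ otherwise. The required weights are positive, and (12) is strict for $h=1$. ■

**Theorem 3.6.** *For an admissible 3-partition with at least three edges between any two parts, inequality (11) defines a facet of $P$ if and only if*

1. *$\theta$ is odd;*
2. *at most one of $\rho_1,\rho_2,\rho_3$ is an integer; and*
3. *every cycle of $G$ has at most $u_i$ edges in $E_i$ for each $i$, and at most $\tau$ crossing edges in total.*

**Proof.** By (10), every tight vector satisfies $Y\le u$. Also $u_1+u_2+u_3=3\tau-\theta$.

First we prove necessity. If $\theta$ is even, then $u_1+u_2+u_3=\tau$. So $Y=u$ on the face, and $Y_1=u_1$ is extra. A cycle that violates condition 3 fits no tight vector, so it also gives an extra equation.

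Let $\theta$ be odd. Then $u_1+u_2+u_3=\tau+1$. Every tight vector is therefore one of $Y^1,Y^2,Y^3$, where $Y^i$ is obtained from $u$ by lowering its $i$th component by one. At $Y^i$, the cut around $N_i$ has capacity $\eta_i+1$, and the cut around any other $N_j$ has capacity $\eta_j$.

Suppose $\rho_1$ and $\rho_2$ are integers. At every tight feasible point, (10) is then tight for $i=1$ or for $i=2$. If it is tight for $i$, then by (6) the flow across that cut in the heavier direction equals the demand in that direction. By flow balance, the same holds in the other direction. Thus commodity $k$ can enter $N_i$ only if $b^k(N_i)<0$, and can leave $N_i$ only if $b^k(N_i)>0$.

Fix $k$, and assume by symmetry that $b^k(N_1)\ge b^k(N_2)$. At most one part has positive supply of $k$ and at most one has negative supply, so $b^k(N_1)\ge0\ge b^k(N_2)$. Whichever of the two cuts is tight, commodity $k$ has no flow on any arc from $N_2$ to $N_1$. This gives an extra equation, so condition 2 is necessary.

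Next we prove sufficiency. Each bundle contains two edges of some cycle, so condition 3 gives $u_i\ge2$. By Lemma 3.5(a), $\mathcal T=\{Y^1,Y^2,Y^3\}$. Condition 3 also implies that every cycle fits one of these vectors. Number the parts so that $\rho_2$ and $\rho_3$ are not integers. Then $Y^1$ is loose, and $Y^1\ge(1,2,2)$.

Take a spanning tree whose only crossing edges are one edge of $E_2$ and one edge of $E_3$. The numbers of edges that a fundamental cycle has in the three bundles are $(0,0,0)$, $(0,2,0)$, $(0,0,2)$, or $(1,1,1)$. All these cycles fit $Y^1$.

Let (4) hold on the face. By Lemma 2.3, we may assume that $\alpha=0$, that $\beta$ vanishes on inner edges, and that $\gamma$ vanishes on free cycles. In particular, $\gamma$ vanishes on inner cycles. We claim that $\gamma=0$.

*Case 1: $\rho_1$ is not an integer.* All three tight vectors are loose, so every cycle is free.

*Case 2: $\rho_1$ is an integer.* It suffices to consider a crossing cycle $C$ that fits some $Y\in\{Y^2,Y^3\}$. Lemma 3.5(b) applies to $Y$. In each bundle, list the edges of $C$ so that the two edges of each two-edge piece of $C$ are consecutive, in the order used in Lemma 2.2. Extend these lists to words, and realize the solution of Lemma 3.5(b). Then $\hat D$ has positive weight for every piece $D$ of $C$.

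Subtract a small $\epsilon$ from the weight of each such $\hat D$, and add $\epsilon$ to $z_C$. The slacks on the crossing arcs do not change, so Lemma 2.1 gives another point of the face. The inner variables have zero coefficients, so $\gamma_C=\sum_D\gamma_{\hat D}$.

If $D$ is a triangle, or lies in $E_2$ or in $E_3$, then $\hat D$ fits $Y^1$, so $\gamma_{\hat D}=0$. If $D$ lies in $E_1$, then (3) is strict on its arcs. We can therefore raise the weight of $\hat D$ alone and apply Lemma 2.1 again, which gives $\gamma_{\hat D}=0$. Hence $\gamma_C=0$, and the claim follows.

The equation is now $\beta y=\delta$. On $\mathcal T$, the component $Y_h$ takes the two positive values $u_h-1$ and $u_h$, and at least one of them differs from 3. By Lemma 2.4, $\beta$ has a constant value $\beta_h$ on each bundle. Substituting $Y^1$, $Y^2$, and $Y^3$ gives $\beta_1=\beta_2=\beta_3$. Thus the equation is a multiple of (11). ■

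**Example 2.** Split $K_9$ into three triples, and send $d$ units from each triple to the next in cyclic order. For $d=6.2$, we have $\theta=39$, $\tau=20$, and $u_i=7$. A cycle has at most six edges in a bundle and at most nine edges in total, so (11) defines a facet. For $d=6.5$ the inequality is the same, but condition 2 fails. For $d=2.2$ we have $u_i=3$, and condition 3 fails.

### 3.3. General Partition Inequalities

The same lemmas apply to any number of parts and to arbitrary coefficients. The set $\mathcal Y$ is nonempty and closed under raising components, so its convex hull is a full-dimensional polyhedron.

**Theorem 3.7.** *Consider an admissible partition in which every bundle has at least four edges. Let (5) be valid, and suppose that every vector of $\mathcal T$ is loose. Then (5) defines a facet of $P$ if and only if it defines a facet of $\operatorname{conv}\mathcal Y$ and every cycle of $G$ fits some vector of $\mathcal T$.*

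**Proof.** Suppose (5) defines a facet of $P$. By Lemma 2.2, $\mathcal T$ is nonempty, and every equation in $Y$ that holds on $\mathcal T$ also holds on $F$. Such an equation has no flow terms, so it is a multiple of (5). Hence (5) defines a facet of $\operatorname{conv}\mathcal Y$. A cycle that fits no tight vector would give an extra equation.

Conversely, suppose both conditions hold. Every cycle is then free. By Lemma 2.3, any equation on $F$ reduces to $\beta y=\delta$, with $\beta$ zero on inner edges. Every bundle meets some cycle, so it has positive capacity in some tight vector. By Lemma 2.4, $\beta$ is constant on each bundle. The resulting equation in $Y$ holds on $\mathcal T$, so it is a multiple of (5). ■

The looseness assumption is a nondegeneracy condition. It can always be arranged without changing which capacity vectors are feasible.

**Proposition 3.8.** *For every rational $s<1$ sufficiently close to one, multiplying all demands by $s$ changes neither $\mathcal Y$ nor the set of feasible capacity vectors of RFC. After this scaling, every vector of $\mathcal Y$ is loose.*

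**Proof.** If no commodity crosses the partition, the claims about $\mathcal Y$ are trivial. Otherwise, let $\kappa(Y)$ be the largest multiple of the demands that $Y$ supports in the shrunk model. For each fixed set of permitted digons, linear programming duality expresses $\kappa$ as the minimum of finitely many rational linear functions of $Y$. Hence there is a positive integer $\Delta$ such that $\Delta\kappa(Y)$ is an integer for every integer $Y\ge0$. For $1-1/\Delta<s<1$, the statements $\kappa(Y)\ge s$, $\kappa(Y)\ge1$, and $\kappa(Y)>s$ are equivalent. The same argument applies to RFC on $G$. ■

For symmetric demands, $\mathcal Y$ is a well-studied set. Let $\mathcal L$ be the feasible set of the undirected network loading problem on $H$. It consists of the integer vectors $Y$ for which the demands can be routed with a total flow of at most $Y_h$ on each edge $h$, counting both directions.

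We use a theorem of Seymour [12]. It states that a nonnegative vector $w$ on the edges of a multigraph is a nonnegative combination of incidence vectors of circuits if and only if $w_e\le w(S\setminus\{e\})$ for every cut $S$ and every $e\in S$.

**Proposition 3.9.** *Suppose the total demand from $N_i$ to $N_j$ equals that from $N_j$ to $N_i$ for all $i,j$. Suppose also that the demand across every cut of $H$, counting both directions, exceeds one. Then $\mathcal Y=\mathcal L$.*

**Proof.** Constraints (2) and (3) give $x_{ij}+x_{ji}\le x_{ij}+z_{ij}\le Y_{[ij]}$, so $\mathcal Y\subseteq\mathcal L$.

Let $Y\in\mathcal L$, and merge the commodities that join the same ordered pair of parts. Average the flow for each pair with the reverse of the flow for the opposite pair. Each arc of $h$ then carries at most $Y_h/2$.

Replace each $h$ by $Y_h$ parallel edges. Every cut of this multigraph has at least two edges, so Seymour's theorem expresses the all-ones vector as a nonnegative combination of circuits. Give half the weight of each circuit to each of its orientations, and project to $H$. Each arc of $h$ receives slack $Y_h/2$, and a digon is used only where $Y_h\ge2$. Hence $Y\in\mathcal Y$. ■

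Under the hypotheses of Theorem 3.7 and Proposition 3.9, a facet of the $q$-node network loading polyhedron therefore gives a facet of $P$ exactly when every cycle fits one of its tight vectors. This applies, for example, to the partition facets of [1, 8].

## 4. CONCLUSIONS

For partitions into 2-edge-connected parts, we determined exactly when the 2-partition inequality defines a facet of the directed cycle model. The answer corrects the conditions of [11]. Its one hard condition concerns cycles that cross the cut many times, and the lifted inequality (8) removes that condition. With at least three edges in each bundle, we also characterized the facet-defining integer 3-partition inequalities. With at least four edges in each bundle and nondegenerate demands, we reduced the question for larger partitions to the shrunk model and a condition on cycles.

Inequality (8) stays valid when any of its cycle terms are dropped. It can therefore be used in column generation, with coefficients only on the cycles generated so far. We have not tested its computational effect. Two polyhedral questions remain open: to find closed-form lifting coefficients for three or more parts, and to find explicit facet conditions for parts with bridges, where the demands inside a part matter.
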